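\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{A short proof for ordinal scheduling \\ with two parallel solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ordinal algorithm assigns jobs to $m$ identical machines knowing only the order of their sizes. Epstein proved that for $m=2,3,4,5$, the better of two fixed assignments always has makespan at most $\frac32-\frac1{2m}$ times the optimum. She also showed that this is best possible for $m=2,3$, and out of reach of a single assignment for $m=4,5$. Her analysis treats each $m$ separately and bounds ten pairs of machines one at a time. We give a short, self-contained proof. We group the jobs into $2m$ bags, after which one inequality covers all the pairs for all $m$. This gives the ratio $\max\{\frac32-\frac1{2m},\frac53-\frac4{3m}\}$ for every $m\geq2$, and shows that two solutions beat one on six machines as well.
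\end{abstract}

\section{Introduction}

An input to ordinal scheduling on $m\geq 2$ identical machines is a sequence of job sizes $p_1\geq p_2\geq\cdots\geq0$, where $p_1>0$ and only finitely many terms are positive. A \emph{solution} assigns every index $j\geq 1$ to a machine, and it is fixed before the sizes are revealed. The load of a machine is the total size of its jobs, and the makespan is the largest load. A \emph{two-solution algorithm} fixes two solutions and pays the smaller of their makespans. Its competitive ratio is the supremum, over all inputs, of this cost divided by the optimal makespan.

The problem with one solution is due to Liu, Sidney, and van Vliet \cite{LSV}, who found the optimal ratios $\frac43$ for $m=2$ and $\frac75$ for $m=3$. It is also studied as the design of picking sequences for chores \cite{FH}. In that setting, Lin, Sun, and Wu \cite{LSW} recently computed the optimal ratios for all $m\leq10$.

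Two-solution algorithms were introduced by Epstein \cite{Eps}. Her main result is that the ratios
$$\frac54,\quad \frac43,\quad \frac{11}8,\quad \frac75 \qquad\mbox{for } m=2,3,4,5$$
can be achieved, that the first two are optimal, and that no single solution achieves the last two. Most of the work lies in the upper bounds, which have four separate proofs. In each, some loads are bounded directly. Every remaining machine of one solution is then paired with every remaining machine of the other, and a weighted sum of the two loads is estimated by rearranging series. There are ten such pairs, and the weights are chosen case by case. We know of no other proof.

In this note we prove the four upper bounds at once. We keep one of Epstein's two solutions, as well as her idea of adding loads from different solutions. We replace her other solution by the familiar back-and-forth assignment. Both solutions then have period $2m$, so the input reduces to $2m$ numbers. The main point is that one formula for the weights serves every pair of machines and every $m$. The resulting ratio is
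$$R_m=\max\left\{\frac32-\frac1{2m},\ \frac53-\frac4{3m}\right\}.$$
The second term minus the first equals $\frac{m-5}{6m}$, so $R_2,\ldots,R_5$ are exactly the four ratios above. The next value, $R_6=\frac{13}9$, is still below what a single solution can achieve, and \cite{Eps} has no upper bound for this case. A few more lines show that the bound also holds for Epstein's original algorithms.

The simplification is in Sections \ref{prelim} and \ref{alg}. To make the proof of the whole result self-contained, Sections \ref{lb2} and \ref{lb1} give the lower bounds. These are condensed versions of arguments from \cite{Eps,LSV}, with essentially the same inputs. None of our proofs relies on a cited result.

\section{Preliminaries}\label{prelim}

For the upper bound, scale the input so that the optimal makespan is $1$. Then the total size $W$ is at most $m$, and $p_1\leq1$. Also $p_{m+1}\leq\frac12$, since an optimal schedule puts two of the first $m+1$ jobs together.

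For $1\leq j\leq 2m$, \emph{bag} $j$ consists of the jobs $j,\,j+2m,\,j+4m,\ldots$. Let $q_j$ be its total size, and let $s=q_{2m}$. Clearly $q_1\geq\cdots\geq q_{2m}$, and these numbers sum to $W$. Comparing the jobs $j+2m,j+4m,\ldots$ with the jobs $2m,4m,\ldots$ gives $q_j-p_j\leq s$. Hence
\begin{equation}\label{basic}
s\leq\tfrac12,\qquad q_j-s\leq1\ \mbox{ for all } j,\qquad q_j-s\leq\tfrac12\ \mbox{ for } j>m .
\end{equation}
Our only other tool is a standard majorization inequality.

\begin{lemma}\label{area}
Let $k_1,\ldots,k_\ell$ be indexes of bags, and let $w_1,\ldots,w_\ell\geq0$ be real weights with $w_1+\cdots+w_t\leq k_t$ for every $t$. Then $\sum_t w_tq_{k_t}\leq m$.
\end{lemma}
\begin{proof}
The step function $u\mapsto q_{\lceil u\rceil}$ on $(0,2m]$ has integral $W\leq m$. Starting at $0$, mark off consecutive intervals of lengths $w_1,\ldots,w_\ell$. Interval $t$ ends no later than $k_t$, so the function is at least $q_{k_t}$ on it.
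\end{proof}

\section{Algorithms with two solutions}\label{alg}

\subsection{Any number of machines}

For $1\leq i\leq m$, write $i'=2m+1-i$. The algorithm uses the following solutions.
\begin{itemize}
\item In the \emph{balanced} solution, machine $i$ gets bags $i$ and $i'$. Its load is $L_i=q_i+q_{i'}$.
\item The \emph{skewed} solution is obtained from the balanced one by moving bag $i'$ to machine $i+\lceil m/2\rceil$, for every $i\leq m/2$.
\end{itemize}
For example, for $m=5$ the bags are grouped as
$$\{1,10\},\{2,9\},\{3,8\},\{4,7\},\{5,6\}\qquad\mbox{and}\qquad\{1\},\{2\},\{3,8\},\{4,7,10\},\{5,6,9\}.$$
In the skewed solution, each machine $i\leq m/2$ has one bag. If $m$ is odd, machine $\frac{m+1}2$ keeps its two bags. Every other machine $a$ has three bags: its own bags $a$ and $b=a'$, and a moved bag $c$. These satisfy
\begin{equation}\label{triple}
a\geq\frac m2+1,\qquad b\geq m+1,\qquad c\geq\frac{3m}2+1 .
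\end{equation}

\begin{theorem}\label{upper}
For every $m\geq2$ and every input, the balanced or the skewed solution has makespan at most $R_m$ times the optimum.
\end{theorem}
\begin{proof}
We apply Lemma \ref{area} three times.

\smallskip\noindent\emph{One bag.} The lemma and (\ref{basic}) give $m\geq q_1+(2m-1)s\geq 2mq_1-(2m-1)$. So every bag has size at most $\frac32-\frac1{2m}$.

\smallskip\noindent\emph{Two bags.} Let $i\geq\frac{m+1}2$. The lemma and (\ref{basic}) give
\begin{align*}
m&\geq iq_i+(i'-i)q_{i'}+(i-1)s\\
 &=mL_i-(m-i)(q_i-s)-(2i-m-1)(q_{i'}-s)\ \geq\ mL_i-\frac{m-1}2 .
\end{align*}
So $L_i\leq\frac32-\frac1{2m}$.

\smallskip\noindent\emph{Two bags against three.} Suppose that both makespans exceed $R_m$. By the two bounds above, there are a balanced load $L_i$ with $i\leq m/2$ and a skewed load $T=q_a+q_b+q_c$ such that $M=\min\{L_i,T\}>R_m$. Put $w=\frac m2+1-i$, and use the following non-negative weights.
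$$\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccccc}
\mbox{bag} & i & a & b & c & i'\\ \hline
\mbox{weight} & i & w & w & w & i+\frac m2-2\\
\mbox{partial sum} & \ i\ & \ \frac m2+1\ & \ m+2-i\ & \ \frac{3m}2+3-2i\ & 2m+1-i
\end{array}$$
By (\ref{triple}) and $i\geq1$, no partial sum exceeds the index of its bag. The lemma therefore gives $iL_i+wT+(\frac m2-2)q_{i'}\leq m$. Since $i+w=\frac m2+1$, we get
\begin{equation}\label{key}
(m+2)M+(m-4)q_{i'}\leq2m .
\end{equation}
If $m\leq3$, then $i=1$ and $q_{i'}=s\leq\frac12$, so (\ref{key}) gives $M\leq\frac32-\frac1{m+2}\leq\frac32-\frac1{2m}$. If $m\geq4$, note that $M\leq L_i\leq1+2q_{i'}$ by (\ref{basic}). Substituting $q_{i'}\geq\frac{M-1}2$ in (\ref{key}) gives $M\leq\frac53-\frac4{3m}$. Both contradict $M>R_m$.
\end{proof}

\subsection{Discussion}

The two remarks below are not needed for the main result.

\paragraph{The original algorithms.} For $m=2,3,4,5$, the skewed solution is the first solution of \cite{Eps}. The second solution there gives machine $i$ the jobs $i,i',i'+m,i'+2m,\ldots$; call their total size $E_i$. The balanced solution gives it the jobs $i,i',i+2m,i'+2m,\ldots$. For $i\leq m/2$ we have $i'+m\geq i+2m$, so $E_i\leq L_i$ term by term. For $i\geq\frac{m+1}2$, cutting the jobs after $i'$ into blocks of length $m$ gives
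$$m\geq ip_i+(i'-i)p_{i'}+m\sum_{t\geq1}p_{i'+tm}=mE_i-(m-i)p_i-(2i-m-1)p_{i'}\geq mE_i-\frac{m-1}2,$$
so $E_i\leq R_m$. Thus her second solution has makespan at most $R_m$ whenever the balanced one does, and Theorem \ref{upper} holds for her four algorithms unchanged.

\paragraph{The ratio of our algorithm is exactly $R_m$.} Take a list of jobs that can be scheduled with makespan at most $1$. To \emph{fill} the list, append equal small jobs until the total size is $m$. As the small size tends to $0$, the optimal makespan tends to $1$, since the small jobs can be placed greedily. In the limit, each bag receives the same share of them.

First fill a list of $m+1$ jobs of size $\frac12$, as in \cite{Eps}. In both solutions, machine $m$ has limit load at least $1+\frac{m-1}{2m}=\frac32-\frac1{2m}$. Next fill a list of one job of size $1$ and $m$ jobs of size $\frac{m+1}{3m}\leq\frac12$. Each bag gains $\frac{m-2}{3m}$, so balanced machine $1$ and skewed machine $m$ both have limit load $\frac53-\frac4{3m}$. For even $m$, Epstein had already found this value as a lower bound for the extension of her algorithms.

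\section{Lower bounds for two solutions}\label{lb2}

We list only the positive sizes of an input, and write $x^k$ for $k$ jobs of size $x$. When proving a lower bound $r$, we say that a solution \emph{handles} an input if its makespan is less than $r$ times the optimum. If an algorithm has ratio below $r$, then each input is handled by one of its solutions. Two inputs \emph{conflict} if no solution handles both. In all inputs of this section the optimum equals the average load, so an optimal schedule has equal loads.

\begin{proposition}\label{two}
For $m=2$, no two-solution algorithm has ratio below $\frac54$.
\end{proposition}
\begin{proof}
The inputs $(4,1^4)$, $(3,2,2,1)$, $(2,2,2,1,1)$, $(2,1^4)$ have optima $4,4,4,3$. Loads are integers, so only optimal schedules handle them. A solution handling the first input puts jobs $2,3,4,5$ together, and their load on the other inputs is $5,6,4$. The other solution must therefore handle the last three inputs. The second input forces it to put jobs $2$ and $3$ together. The loads of that machine on the last two inputs then differ by $2$, but they must be $4$ and $3$.
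\end{proof}

\begin{proposition}\label{four}
For $m\geq4$, no two-solution algorithm has ratio below $\frac43$.
\end{proposition}
\begin{proof}
For $t=0,1,2$, the input $(3^t,2^{m-2t},1^{m+t})$ has $2m$ jobs and optimum $3$. A solution that handles it has all loads equal to $3$, so exactly $t$ of its machines hold just one of the first $2m$ jobs. Hence the three inputs conflict pairwise.
\end{proof}

\begin{proposition}\label{three}
For $m=3$, no two-solution algorithm has ratio below $\frac43$.
\end{proposition}
\begin{proof}
Each row below gives an input and a condition that is necessary for handling it.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcp{9.8cm}}
input & optimum & condition\\ \hline
$I_1=(6,6,1^6)$ & 6 & Jobs 1 and 2 are on different machines, each holding at most two of the first eight jobs.\\
$I_2=(3,1^6)$ & 3 & The first seven jobs are split $1+3+3$, with job 1 alone.\\
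$I_3=(1^6)$ & 2 & The first six jobs are split $2+2+2$.\\
$I_4=(3,3,1^3)$ & 3 & Jobs $3,4,5$ share a machine.\\
$I_5=(2,1^4)$ & 2 & The first five jobs are split $1+2+2$, with job 1 alone.\\
$I_6=(3^5,1^3)$ & 6 & All loads are at most $7$.
\end{tabular}
\end{center}
Input $I_2$ conflicts with $I_1$ at the machine of job 2, and with $I_3$ at the machine of job 1. Input $I_4$ conflicts with $I_3,I_5,I_6$, in which jobs $3,4,5$ have total size $3,3,9$, respectively. So if two solutions handle all six inputs, one of them handles $I_1,I_3,I_5,I_6$. Consider its machine that has neither job 1 nor job 2. It holds at least four of the first eight jobs, by $I_1$, and exactly two of the first five, by $I_5$. Its load on $I_6$ is then at least $3+3+1+1=8$, a contradiction.
\end{proof}

\section{Lower bounds for a single solution}\label{lb1}

It remains to compare $R_m$ with the ratio of one solution. We use the three families of inputs from \cite{Eps}, two of which go back to \cite{LSV}.

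Consider a solution of ratio $r<\frac32$. For $0\leq t\leq m$, the input $(2^t,1^{2m-2t})$ has optimum $2$ and total size $2m$, so all loads of the solution on it must equal $2$. By the case $t=m$, we may number the machines so that machine $i$ has job $i$. By the case $t=i-1$, machine $i$ has two of the first $i'$ jobs.

Let $(\rho_1,\ldots,\rho_m)$ be a limit point, as $n\to\infty$, of the vector of fractions of the first $n$ jobs on each machine. Then $\sum_i\rho_i=1$. Take three lists: $i$ jobs of size $1$; $i'$ jobs of size $\frac12$; and the empty list. Extend each to $n$ jobs of total size $m$ by appending equal small jobs. Placing the small jobs greedily shows that the optimum tends to $1$. In the limit, the load of machine $i$ gives
$$\mbox{(A)}\ \ 1+(m-i)\rho_i\leq r,\qquad \mbox{(B)}\ \ 1+\frac{i-1}2\,\rho_i\leq r,\qquad \mbox{(C)}\ \ m\rho_i\leq r .$$
Choose one of these bounds on $\rho_i$ for each machine, and add them up:
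$$\renewcommand{\arraystretch}{1.35}
\begin{array}{c|l|l|c|c}
m & \mbox{choices} & \mbox{sum} & r \mbox{ is at least} & R_m\\ \hline
2 & \mbox{AC} & 1\leq(r-1)+\frac r2 & 4/3 & 5/4\\
3 & \mbox{AAB} & 1\leq(r-1)(\frac12+1+1) & 7/5 & 4/3\\
4 & \mbox{AACB} & 1\leq(r-1)(\frac13+\frac12+\frac23)+\frac r4 & 10/7 & 11/8\\
5 & \mbox{AAACB} & 1\leq(r-1)(\frac14+\frac13+\frac12+\frac12)+\frac r5 & 155/107 & 7/5\\
6 & \mbox{AAAABB} & 1\leq(r-1)(\frac15+\frac14+\frac13+\frac12+\frac12+\frac25) & 191/131 & 13/9
\end{array}$$
These lower bounds are smaller than $\frac32$, so they also hold without the assumption $r<\frac32$. Each of them exceeds $R_m$. Together with Theorem \ref{upper} and Propositions \ref{two}--\ref{three}, this proves the main result of \cite{Eps} and its extension to six machines.

\begin{theorem}
For $m=2,3,4,5,6$, two solutions achieve the competitive ratios $\frac54,\frac43,\frac{11}8,\frac75,\frac{13}9$, respectively, and each is strictly smaller than the best ratio of a single solution. The ratios for $m=2,3$ are optimal among two-solution algorithms. For every $m\geq3$, no two-solution algorithm has ratio below $\frac43$.
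\end{theorem}

\end{document}
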